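# Exponential lower bounds on the number of walkers in the consensus-based adaptive sampling dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based adaptive sampling method of Lyu and Lei drives $N$ walkers in $\mathbb R^M$ by the inverse of their weighted covariance. A low temperature $\kappa_l^{-1}$ sets the weights, and a high temperature $\kappa_h^{-1}$ is meant to set the spread of the walkers. For quadratic residuals, this is known to work when $N=\infty$. We study how far that result extends to $N=e^{(a+o(1))M}$ walkers as $M\to\infty$, for the continuous-time dynamics with the full covariance matrix. For the isotropic quadratic residual, with $N\gg M$ walkers drawn from the target, there is an explicit sharp threshold $a_*>0$. Above it, the mean and covariance stay at their target values on bounded time intervals. Below it, they leave these values within any fixed time, and the ensemble cools by an explicit law for as long as it remains nearly isotropic and centered. For smooth strongly convex negative residuals with bounded condition number and initial second moment $O(M)$, either the dynamics breaks down or the time-averaged precision per coordinate, over any long enough fixed horizon, is at least of order $\kappa_lN^{-2/M}(1+a)^{-3}$. This bound does not involve $\kappa_h$, and its exponent $2$ is optimal.

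## 1. Introduction

Adaptive construction of a surrogate requires samples that locate the largest residual and also cover its surroundings. The consensus-based adaptive sampling (CAS) method of Lyu and Lei [1] assigns one temperature to each task. Given the negative residual $f$, it weights the walkers by $e^{-\kappa_lf}$ and aims to distribute them according to $q^*\propto e^{-\kappa_hf}$. For quadratic $f$, Propositions 2.3 and 2.5 of Ref. [1] identify $q^*$ as the steady state and derive exponential convergence of the moments. Both arguments replace the ensemble by a Gaussian law. Since every walker costs a molecular simulation, two questions remain: (I) how many walkers are needed for this conclusion to hold; (II) how widely a smaller ensemble can explore.

Existing analyses of consensus methods mainly give sufficient conditions. For consensus-based sampling [2], mean-field limits are proved in Refs. [3, 4], and Ref. [3] leaves the dependence on the dimension to future work. Recent estimates for consensus-based optimization may call for exponentially many particles, but as worst-case upper bounds [5]. These works do not treat the singular drift of CAS.

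Lower bounds are known for the reweighting of independent samples. The weights degenerate in high dimension [6], and the required sample size is the exponential of a relative entropy [7]; see Ref. [8] for estimated covariance matrices. Such bounds need not survive once the particles move, since sequential samplers can have polynomial cost [9]. CAS also reacts to degenerate weights with a very large drift, so its walkers are far from independent exactly when the static bounds become relevant.

In this study, we address both questions for the stochastic differential equation underlying CAS, with $\ln N/M\to a$. For $f=|z|^2/2$ and $N\gg M$ walkers drawn independently from $q^*$, the critical exponent is
$$a_*=\frac12\Big[\ln\Big(1+\frac{\kappa_l}{\kappa_h}\Big)-\frac{\kappa_l}{\kappa_l+\kappa_h}\Big].$$
The first two moments of $q^*$ are preserved on bounded time intervals if $a>a_*$ (Prop. 3.1), and are not if $a<a_*$ (Cor. 3.3). In the latter case, as long as the ensemble stays nearly isotropic and centered, the drift spreads the weights over many walkers and lowers the temperature (Prop. 3.2). For $a=0$, the resulting cooling curve ends at $(\kappa_l+\kappa_h)^{-1}$.

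We then drop the isotropy assumption. For smooth strongly convex $f$ with bounded condition number, and any start with second moment $O(M)$, the harmonic mean of the variances over directions and over a long fixed horizon is at most of order $\kappa_l^{-1}N^{2/M}(1+a)^3$, unless the dynamics breaks down (Prop. 3.6). With subexponentially many walkers, no fixed choice of the exploration temperature lifts this mean above order $\kappa_l^{-1}$.

## 2. Methods

### 2.1. Sampling dynamics and scaling

For walkers $z_1,\dots,z_N\in\mathbb R^M$, let
$$w_i=\frac{e^{-\kappa_lf(z_i)}}{\sum_je^{-\kappa_lf(z_j)}},\qquad m=\sum_iw_iz_i,\qquad y_i=z_i-m,\qquad V=\sum_iw_iy_iy_i^\top .$$
The CAS dynamics, with friction $\gamma$ and independent Brownian motions $W_i$, is
$$dz_i=-\frac1{\gamma\kappa_t}V^{-1}y_i\,dt+\sqrt{\frac2{\gamma\kappa_h}}\,dW_i .$$
Ref. [1] takes $\kappa_t=\kappa_l+\kappa_h$. Multiplying lengths by $\sqrt\kappa$ and time by $\kappa/(\gamma\kappa_h)$, for any $\kappa>0$, gives
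$$dz_i=-Ay_i\,dt+\sqrt2\,dW_i,\qquad A=\alpha V^{-1},\qquad\alpha=\kappa_h/\kappa_t, \tag{2.1}$$
where now $w_i\propto e^{-\varphi(z_i)}$ and $\varphi(z)=\kappa_lf(z/\sqrt\kappa)$. We work with Eq. (2.1) and denote its generator by $\mathcal G$.

Let $\bar z$ and $C$ be the unweighted empirical mean and covariance, and put $h=\operatorname{tr}A/M$. The coefficients are locally Lipschitz on $\{C\succ0\}$. A unique solution therefore exists up to the breakdown time $\zeta$ at which it has left every compact subset of this set.

Throughout, $M\to\infty$ and $\ln N/M\to a\in[0,\infty)$, with the other parameters fixed. We write w.h.p. for "with probability tending to one". Constants $K$ and those in $O(\cdot)$ depend on neither $M$ nor $\varepsilon$, and estimates are meant for large $M$. Matrix norms are operator norms. We define $x\in(0,1]$ and $\lambda\ge0$ by
$$I(x)=a,\qquad I(y)=\tfrac12(y-1-\ln y),\qquad\lambda=1/x-1 .$$

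### 2.2. The weighted covariance

**Lemma 2.1.** *Let $q_i=y_i^\top V^{-1}y_i$. Then $w_iq_i\le1$, $\sum_iw_iq_i=M$ and $\sum_iw_i|Ay_i|^2=\alpha Mh$. If an index set $J$ omits at most $M/2$ walkers, then*
$$h\ge\frac{\alpha M}{4\sum_{i\in J}w_i|z_i|^2}. \tag{2.2}$$

*Proof.* The first three claims follow from $w_iy_iy_i^\top\preceq V=\sum_jw_jy_jy_j^\top$. Take orthonormal vectors $e_1,\dots,e_k$, with $k\ge M/2$, orthogonal to the omitted walkers. Since $V\preceq\sum_iw_iz_iz_i^\top$, we have $\sum_je_j^\top Ve_j\le\sum_Jw_i|z_i|^2$. Moreover,
$$\operatorname{tr}V^{-1}\ge\sum_j(e_j^\top Ve_j)^{-1}\ge k^2\Big/\sum_je_j^\top Ve_j .\qquad\square$$

### 2.3. Independent Gaussian walkers

Let $\mathcal M$ be a continuous local martingale in $\mathbb R^M$ started at zero. Suppose that $e\cdot\mathcal M$ has quadratic variation at most $v$ for every unit vector $e$. The exponential martingale inequality on a $1/4$-net of the sphere gives
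$$\mathbb P\big(\sup_t|\mathcal M_t|\ge r\big)\le2\cdot9^Me^{-r^2/(8v)}. \tag{2.3}$$
The same bound holds for symmetric matrices, with $e^\top\mathcal Me$ in place of $e\cdot\mathcal M$.

**Lemma 2.2.** *Let $X_1,\dots,X_N$ be independent stationary solutions of $dX=-X\,dt+\sqrt2\,dW$, and let $0<\varepsilon<1/4$. W.h.p., at all times in a given bounded interval:*

*(a) $\max_i|X_i|^2\le KM$ and $\big|\min_i|X_i|^2-xM\big|\le\varepsilon M$;*

*(b) $\sum_ie^{-\lambda(|X_i|^2-xM)/2}\le e^{\varepsilon M}$;*

*(c) $X_i\cdot X_j\le\frac{\lambda}{2\sqrt\varepsilon}\big(|X_i|^2+|X_j|^2-2xM\big)+2\sqrt\varepsilon M$ for all $i\ne j$.*

*Proof.* Fix a time. Claim (a) follows from independence and Cramér's theorem for $|X_i|^2/M$, whose rate function is $I$. Next,
$$\mathbb E\sum_ie^{-\lambda|X_i|^2/2}=Nx^{M/2}=e^{-\lambda xM/2+o(M)},$$
$$\mathbb E\sum_{i\ne j}e^{\sqrt\varepsilon X_i\cdot X_j-\lambda(|X_i|^2+|X_j|^2)/2}\le\frac{N^2x^M}{(1-\varepsilon x^2)^{M/2}}\le e^{-\lambda xM+\varepsilon M+o(M)} .$$
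Markov's inequality yields (b) and (c). All three claims hold with a margin proportional to $M$, which for (b) is in the exponent.

Apply them on a time grid of fixed mesh $\delta$. By Eq. (2.3) and a union bound, w.h.p. no $X_i$ moves more than $K\sqrt{\delta M}$ within a grid interval. For small $\delta$, the margins absorb this motion. $\square$

### 2.4. Related methods

The number $a_*M$ is the relative entropy of the reweighted target with respect to the target. It is thus the threshold of Chatterjee and Diaconis [7] for one reweighting of independent samples. Lemma 2.2 is the standard description of the lowest levels of a random energy model [10]. Our contribution is to control the unweighted moments of the interacting system.

We use synchronous coupling, as in Ref. [3], and Itô formulas for log-determinants that are familiar from Wishart processes [11]. Our results contrast with those for the affine-invariant Langevin sampler [12], which uses gradients and a finite-size correction and is exact with $M+2$ particles.

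## 3. Results

In Secs. 3.1 and 3.2, we take $f=|z|^2/2$ and $\kappa=\kappa_t=\kappa_l+\kappa_h$, and start at the target. Thus
$$\varphi=\beta|z|^2/2,\qquad\beta=1-\alpha,\qquad z_i(0)\ \text{i.i.d.}\ \mathcal N(0,\alpha^{-1}\mathbb I),\qquad a_*=I(\alpha). \tag{3.1}$$

### 3.1. Quadratic residual above the threshold

**Proposition 3.1.** *Assume (3.1) and $a>a_*$. For each $T>0$ there is $c>0$ such that, w.h.p., $\zeta>T$ and $\|\alpha C_t-\mathbb I\|+|\bar z_t|\le e^{-cM}$ for all $t\le T$.*

*Proof.* Let $dX_i=-\alpha X_i\,dt+\sqrt2\,dW_i$ with $X_i(0)=z_i(0)$. We first show that, for some $c_1\in(0,1)$, w.h.p.
$$\frac{\alpha^{-M/2}}N\sum_iP(X_i(t),X_i(r))\,e^{-\beta|X_i(t)|^2/2} \tag{3.2}$$
is within $O(e^{-c_1M})$ of its expectation, for all $r\le t\le T$ and all monomials $P$ of degree at most four.

Truncate each summand to the event
$$\alpha|X_i(t)|^2\ge(x-\varepsilon)M,\qquad|X_i(t)|+|X_i(r)|\le K\sqrt M .$$
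By Lemma 2.2(a), w.h.p. the truncation never acts. Under the law tilted by $\alpha^{-M/2}e^{-\beta|X_i(t)|^2/2}$, the vector $X_i(t)$ is standard normal. Since $x<\alpha$, the truncation changes the expectation by an exponentially small amount.

We have $a+\frac12\ln\alpha+\frac{\beta x}{2\alpha}=I(x/\alpha)>0$. For small $\varepsilon$ and $c_1$, each truncated term, with its prefactor, is therefore at most $e^{-4c_1M}$ in absolute value. The expected absolute values sum to $O(1)$. By Bernstein's inequality, a deviation of $e^{-c_1M}$ has probability at most $2\exp(-e^{2c_1M}/K)$. A union bound covers all monomials and a time grid of mesh $e^{-3M}$. Between grid points, w.h.p. each $X_i$ moves by at most $e^{-M}$, by Eq. (2.3). This proves the claim.

Put $B=A-\alpha\mathbb I$, $b=Am$ and $\eta=e^{-c_1M/2}$, and stop when $\max(\|B\|,|b|)\ge\eta$. The difference $\Delta_i=z_i-X_i$ solves $\dot\Delta_i=-\alpha\Delta_i+b-Bz_i$. Up to the stopping time, $|\Delta_i|\le K\eta\sqrt M$ and
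$$\Delta_i(t)=\int_0^te^{-\alpha(t-r)}\big(b_r-B_rX_i(r)\big)dr+O(\eta^2\sqrt M).$$
Define
$$\mu=\int_0^te^{-\alpha(t-r)}b_r\,dr,\qquad H=\int_0^te^{-2\alpha(t-r)}B_r\,dr .$$

Let $\Phi(z)=P(z)e^{-\beta|z|^2/2}$, where $P$ is a monomial of degree at most two. Expand $\Phi(z_i)$ to first order around $X_i(t)$. Since $b_r$ and $B_r$ do not depend on $i$, they factor out, and only sums of the form (3.2) remain. Using $\mathbb E[X(r)\mid X(t)]=e^{-\alpha(t-r)}X(t)$ and then Gaussian integration by parts, we obtain, up to an error $O(M^K\eta^2)$,
$$\begin{aligned}\frac{\alpha^{-M/2}}N\sum_i\Phi(z_i)&\simeq\alpha^{-M/2}\,\mathbb E\big[\Phi(X)+\nabla\Phi(X)\cdot(\mu-HX)\big]\\&=\mathbb E\big[P(G)(1+\alpha G\cdot\mu-\alpha G^\top HG+\operatorname{tr}H)\big].\end{aligned}$$
Here $X\sim\mathcal N(0,\alpha^{-1}\mathbb I)$ and $G\sim\mathcal N(0,\mathbb I)$, while $\mu$ and $H$ are held fixed.

With errors of the same form, it follows that $m\simeq\alpha\mu$ and $V\simeq\mathbb I-2\alpha H$. Hence $b\simeq\alpha^2\mu$ and $B\simeq2\alpha^2H$. Since $|\mu|\le\eta/\alpha$ and $\|H\|\le\eta/(2\alpha)$,
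$$\max(\|B\|,|b|)\le\alpha\eta+O(M^K\eta^2)<\eta .$$
So neither stopping nor breakdown occurs by time $T$, and all $\Delta_i$ are exponentially small. The argument for (3.2), without the weights, controls the empirical moments of the $X_i$ and completes the proof. $\square$

### 3.2. Quadratic residual below the threshold

The log-weights $\vartheta_i=-\beta|z_i|^2/2$ satisfy
$$d\vartheta_i=\beta(\alpha\psi_i-M)\,dt-\sqrt2\,\beta z_i\cdot dW_i,\qquad\psi_i=q_i+m^\top V^{-1}y_i . \tag{3.3}$$
By Lemma 2.1, $\sum_iw_i\psi_i=M$. Thus $Z=\sum_ie^{\vartheta_i}$ obeys
$$d\ln Z=\beta^2\Big(\sum_iw_i(1-w_i)|z_i|^2-M\Big)dt-\sqrt2\,\beta\sum_iw_iz_i\cdot dW_i . \tag{3.4}$$
The singular matrix $V^{-1}$ has dropped out. We turn this identity into a closed equation for the mean variance $s=\operatorname{tr}C/M$. Let $\tau_\varepsilon$ be the first time at which $\|C/s-\mathbb I\|\ge\varepsilon$ or $|\bar z|\ge\varepsilon\sqrt M$, with $\tau_\varepsilon=\infty$ if there is none.

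**Proposition 3.2.** *Assume (3.1), $a<a_*$ and $N/M\to\infty$. Fix $T>0$. For every sufficiently small $\varepsilon$, w.h.p. $T\wedge\tau_\varepsilon<\zeta$ and, for all $t\le T\wedge\tau_\varepsilon$,*
$$\Big|s_t-\frac1x-\Big(\frac1\alpha-\frac1x\Big)e^{-2\beta t}\Big|\le K\varepsilon^{1/4},\qquad\int_0^t\sum_iw_i^2\,dr\le K\varepsilon^{1/4}. \tag{3.5}$$

*Proof.* Now $x>\alpha$, which is equivalent to $\lambda/\beta<1/x$. Fix $s_-\in(\lambda/\beta,1/x)$. Let $\tau$ be the minimum of $T$, $\tau_\varepsilon$ and the exit time of $s$ from $(s_-,2/\alpha)$. Up to $\tau$ the configuration stays in a compact subset of $\{C\succ0\}$, so $\tau<\zeta$. Since $N/M\to\infty$, both $\|\alpha C_0-\mathbb I\|$ and $|\bar z_0|$ tend to zero in probability. All estimates below hold w.h.p. on $[0,\tau]$.

*Step 1: removing the drift.* Let $\dot L=(s^{-1}\mathbb I-A)L$ with $L_0=\alpha^{-1/2}\mathbb I$. Set $u_i=L^{-1}(z_i-\bar z)$ and $U=L^{-1}CL^{-\top}$. With bars denoting averages over the walkers,
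$$du_i=-s^{-1}u_i\,dt+\sqrt2\,L^{-1}d(W_i-\bar W),$$
$$dU=2L^{-1}\big((1-N^{-1})\mathbb I-C/s\big)L^{-\top}dt+d\mathcal M .$$
Here $e^\top\mathcal Me$ has quadratic variation rate $8N^{-1}(e^\top Ue)|L^{-\top}e|^2$.

While $\|U-\mathbb I\|\le1/2$, we have $\|L^{-1}\|\le K$. The drift of $U$ is then $O(\varepsilon)$, and Eq. (2.3) gives $\|\mathcal M\|\le K\sqrt{M/N}$. A stopping argument yields $\|U-\mathbb I\|\le K\varepsilon$ on $[0,\tau]$. Hence $\sqrt s\,L^{-1}=S+O(\varepsilon)$, where $S$ is the orthogonal polar factor. In particular $|\ln\det L|\le KM$. Since $\frac d{dt}\ln\det L=M(s^{-1}-h)$,
$$\int_0^\tau h\,dt\le K. \tag{3.6}$$

Define $dX_i=-s^{-1}X_i\,dt+\sqrt{2/s}\,S\,dW_i$ with $X_i(0)=\sqrt\alpha z_i(0)$, freezing $s$ and $S$ after stopping. By Lévy's characterization, in the clock $\int dt/s$ these are the independent processes of Lemma 2.2.

The process $e^{\int_0^tdr/s}(u_i-X_i+\bar X)$ is a martingale started at zero. Its quadratic variation in each direction is at most $K\varepsilon^2$. By Eq. (2.3) and a union bound, it is $O(\varepsilon\sqrt M)$ for all $i$. Also $|\bar X|=o(\sqrt M)$. Therefore
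$$\max_i\big|z_i-\sqrt s\,S^\top X_i\big|\le K\varepsilon\sqrt M,\qquad\max_i|z_i|^2\le KM. \tag{3.7}$$

*Step 2: locating the weights.* Put $R_0=\min_i|z_i|^2$, $r_i=|z_i|^2-R_0$ and $R=\sum_iw_i|z_i|^2$. Lemma 2.2(a,b) and Eq. (3.7) give
$$R_0=xsM+O(\varepsilon M),\qquad\sum_ie^{-\lambda r_i/(2s_-)}\le e^{K\varepsilon M}.$$
Let $c_0=\beta-\lambda/s_->0$. Since $w_i\le e^{-\beta r_i/2}$, we get $\sum_iw_ie^{c_0r_i/2}\le e^{K\varepsilon M}$. We also get $1\le Ze^{\beta R_0/2}\le e^{K\varepsilon M}$. With Jensen's inequality, these bounds yield
$$\sum_iw_ir_i\le K\varepsilon M,\qquad R=xsM+O(\varepsilon M),\qquad\ln Z=-\tfrac12\beta xsM+O(\varepsilon M). \tag{3.8}$$

*Step 3: the weighted mean.* We bound $Q=m^\top V^{-1}m$. Let $J=\{i:w_i\le M^{-1/2}\}$, which omits at most $\sqrt M$ walkers, and let $\Omega=\sum_Jw_i$. By Eqs. (2.2) and (3.7), $1\le1/\Omega\le Kh$.

Set $\nu_i=w_i/\Omega$ on $J$, and $m_\nu=\sum_J\nu_iz_i$. Jensen's inequality gives $(m_\nu-m)(m_\nu-m)^\top\preceq V/\Omega$. Consequently
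$$\sqrt Q\le\Omega^{-1/2}+|m_\nu|\sqrt{\operatorname{tr}V^{-1}} .$$
By Lemma 2.2(c) and Eq. (3.7),
$$z_i\cdot z_j\le K\varepsilon^{-1/2}(r_i+r_j)+K\sqrt\varepsilon M\qquad(i\ne j).$$
Sum against $\nu_i\nu_j$ and use Eq. (3.8). The diagonal terms contribute at most $K\sqrt M/\Omega$. Thus $|m_\nu|^2\le K\sqrt\varepsilon M/\Omega\le K\sqrt\varepsilon Mh$, and so $\sqrt Q\le K\varepsilon^{1/4}Mh$. By Eq. (3.6),
$$\int_0^\tau\sqrt Q\,dt\le K\varepsilon^{1/4}M. \tag{3.9}$$

*Step 4: the weights spread out.* Choose a constant $p\in(1,2]$ such that $\beta(p-1)R\le\alpha M/2$, which is possible by Eq. (3.7). Let $Y=\sum_iw_i^p\in(0,1]$. Its derivatives in $\vartheta_i$ are
$$\partial_iY=p(w_i^p-Yw_i),\qquad\partial_i^2Y=p\big(pw_i^p-Yw_i+(p+1)Yw_i^2-2pw_i^{p+1}\big).$$
By Eq. (3.3),
$$\begin{aligned}\frac{\mathcal GY}{p\beta}={}&\alpha\Big(\sum_iw_i^p\psi_i-MY\Big)+\beta\sum_i|z_i|^2(pw_i^p-Yw_i)\\&+\beta\sum_i|z_i|^2\big((p+1)Yw_i^2-2pw_i^{p+1}\big).\end{aligned}$$
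Chebyshev's association inequality under the weights $w$ gives
$$\sum_iw_i^p|z_i|^2\le YR,\qquad\sum_iw_i^{p+1}\ge Y\sum_iw_i^2 .$$
The first inequality bounds the second term by $\beta(p-1)YR\le\alpha MY/2$. In the third term, write $|z_i|^2=R_0+r_i$. The part with $R_0$ is nonpositive by the second inequality. The rest is at most $3$, because $\beta\sum_iw_i^2r_i\le2\sum_iw_i^2\ln(1/w_i)\le1$.

For the first term, split $\sum_iw_i^pq_i$ according to $J$ and use Lemma 2.1. Since $\sum_iw_i(m^\top V^{-1}y_i)^2=Q$,
$$\sum_iw_i^p\psi_i\le\sqrt M+M^{1-(p-1)/2}+\sqrt Q .$$
Altogether,
$$\mathcal GY\le p\alpha\beta\big(\sqrt Q-MY/2\big)+o(M).$$
The martingale part of $Y$ has quadratic variation $O(M)$, so it is $o(M)$. Integrating and using Eq. (3.9), we find
$$\int_0^\tau\sum_iw_i^2\,dt\le\int_0^\tau Y\,dt\le K\varepsilon^{1/4}.$$

*Step 5: closing the equation.* Insert this bound and Eq. (3.8) into Eq. (3.4), whose martingale part is also $o(M)$. We obtain
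$$s_t=\frac1\alpha-2\beta\int_0^t\Big(s_r-\frac1x\Big)dr+O(\varepsilon^{1/4}).$$
Gronwall's inequality proves (3.5) up to $\tau$. The comparison curve lies in $[1/x,1/\alpha]$. For small $\varepsilon$, therefore, $s$ cannot reach $s_-$ or $2/\alpha$, and $\tau=T\wedge\tau_\varepsilon$. $\square$

An ensemble that stays near the target is nearly isotropic and centered, so Prop. 3.2 forces it to cool. This gives the converse of Prop. 3.1, with no condition on the evolution.

**Corollary 3.3.** *Assume (3.1), $a<a_*$ and $N/M\to\infty$. For every $T>0$ there is $\varepsilon>0$ such that, w.h.p., at some time $t\le T$ before breakdown,*
$$\|\alpha C_t-\mathbb I\|\ge\varepsilon\qquad\text{or}\qquad|\bar z_t|\ge\varepsilon\sqrt M .$$

*Proof.* If there is no such time and $\varepsilon<1/3$, then $\zeta>T$, $\tau_{3\varepsilon}\ge T$ and $|\alpha s_T-1|<\varepsilon$. On the event (3.5), this implies
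$$(1/\alpha-1/x)(1-e^{-2\beta T})\le\varepsilon/\alpha+K(3\varepsilon)^{1/4},$$
which is false for small $\varepsilon$. $\square$

**Remark.** In the original units, the curve in (3.5) tends to the inverse temperature $(\kappa_l+\kappa_h)x$. This equals $\kappa_h$ at $a=a_*$ and $\kappa_l+\kappa_h$ at $a=0$. For the values $\kappa_l=20$ and $\kappa_h=5$ used in Ref. [1], the threshold grows like $1.5^M$.

### 3.3. Strongly convex negative residuals

Let $f\in C^2$ satisfy $\ell\mathbb I\preceq\nabla^2f\preceq\Lambda\ell\mathbb I$, and normalize it so that $\min f=f(0)=0$. We allow any $\kappa_t>0$ and take $\kappa=\kappa_l\ell$. Then
$$|z|^2\le2\varphi\le|\nabla\varphi|^2\le2\Lambda\varphi,\qquad\Delta\varphi\le\Lambda M. \tag{3.10}$$
Only these inequalities are used. Write $\varphi_i=\varphi(z_i)$ and $D=M+\ln N$.

The argument combines two opposing estimates. If $h$ is small, the noise carries the energy level of the best walkers down to $O(D)$. Holding order $M$ walkers at that level, however, requires $h$ to be large.

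**Lemma 3.4.** *Assume (3.10). For large $M$ there is a $C^2$ function $E$ of the configuration such that $M\le E\le\min_i\varphi_i+2D$, $|\nabla\ln E|^2\le2\Lambda/M$, and*
$$\mathcal G\ln E\le\frac{2\Lambda D}E+8\Lambda h-\frac14\mathbf 1_{\{hE\le M^{3/2}\}}. \tag{3.11}$$
*Moreover, if $hE\le M^{3/2}$, then more than $M/2$ walkers have $\varphi_i\le E$.*

*Proof.* Let $\chi(v)=\sqrt{1+e^v}-1$. Both $\chi'/\chi$ and $\chi''/\chi'$ lie in $[1/2,1]$. With $k=M/12$, define $F$ implicitly by $\sum_i\chi(F-\varphi_i)=k$, and set $E=F+D$. Put
$$v_i=F-\varphi_i,\qquad\pi_i=\frac{\chi'(v_i)}{\sum_j\chi'(v_j)},\qquad\Gamma=\sum_i\pi_i|\nabla\varphi(z_i)|^2,\qquad B=\frac1k\sum_ie^{v_i}.$$
Since $k/2\le\sum_j\chi'(v_j)\le k$,
$$\pi_i\le e^{v_i}/k=Bw_i\quad\text{for all }i,\qquad Bw_i\le3\pi_i\quad\text{if }v_i\le0. \tag{3.12}$$

In particular $B\ge1$ and $\ln\pi_i\le v_i\le2\ln(k+1)\le M$. Hence $E\le\min_i\varphi_i+2D$. Averaging the bounds on $v_i$ under $\pi$ gives $F-M\le\sum_i\pi_i\varphi_i\le F+\ln N$. With (3.10), this yields
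$$E\ge M,\qquad2E-4D\le\Gamma\le2\Lambda E. \tag{3.13}$$

Implicit differentiation gives $\partial F/\partial\varphi_i=\pi_i$. Thus $|\nabla E|^2\le\Gamma$, which proves the gradient bound. Differentiating again,
$$\frac{\partial^2F}{\partial\varphi_i^2}=-\frac{\sum_j\chi''(v_j)(\pi_i-\delta_{ij})^2}{\sum_j\chi'(v_j)}\le-\frac12\pi_i(1-\pi_i)^2 .$$
The Laplacian of $E$ is therefore at most $\Lambda M$. It is at most $\Lambda M-\Gamma/8$ when $\max_i\pi_i\le1/2$.

Since $\chi(0)>1/3$, at most $3k=M/4$ indices have $v_i>0$. Applying Eq. (2.2) to the other indices and using Eq. (3.12), we get
$$\alpha BM\le12\,\Gamma h. \tag{3.14}$$
By the Cauchy–Schwarz inequality and Lemma 2.1, the drift contributes to $\mathcal GE$ at most
$$\Big|\sum_i\pi_i\nabla\varphi(z_i)\cdot Ay_i\Big|\le\Big(\Gamma B\sum_iw_i|Ay_i|^2\Big)^{1/2}=(\Gamma B\alpha Mh)^{1/2}\le4\Gamma h .$$
The parameter $\alpha$ has cancelled.

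If some $\pi_i>1/2$, then $e^{v_i/2}/2\ge\chi'(v_i)>k/4$, and so $B>k/4$. Eqs. (3.13) and (3.14) then give $hE\ge\alpha M^2/(1152\Lambda)>M^{3/2}$. Consequently
$$\mathcal GE\le\Lambda M+4\Gamma h-\tfrac18\Gamma\,\mathbf 1_{\{hE\le M^{3/2}\}} .$$
Together with Eq. (3.13) and $\mathcal G\ln E\le\mathcal GE/E$, this proves (3.11).

Finally, let $J=\{i:\varphi_i>E\}$. Since $w_i\le e^{F-\varphi_i}$ and $te^{-t}$ decreases for $t\ge1$,
$$\sum_Jw_i|z_i|^2\le2NEe^{-D}=2Ee^{-M}.$$
If $J$ omits at most $M/2$ walkers, Eq. (2.2) gives $hE\ge\alpha Me^M/8>M^{3/2}$. $\square$

**Lemma 3.5.** *Let $1\le n\le M/4$ and $\theta=(M-2n-1)/2$. There is a smooth function $\Psi\ge0$ of the configuration with*
$$\mathcal G\Psi\ge-2Mh+\frac{2n^2}Me^{-\Psi/n}+\theta|\nabla\Psi|^2. \tag{3.15}$$
*Whenever $n+1$ walkers have $|z_i|^2\le\rho$,*
$$\frac\Psi n\le\ln\Big(1+\frac{2\rho}M\Big)+\frac{(n+1)\ln N}{n\theta}. \tag{3.16}$$

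*Proof.* Fix an $(n+1)\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)$. For a set $S$ of $n+1$ walkers, multiply the $M\times(n+1)$ matrix of their positions by it. The product $\Xi$ solves $d\Xi=-A\Xi\,dt+\sqrt2\,dW$, with $W$ a standard $M\times n$ Brownian motion.

Let $Y_S=\ln\det(\mathbb I+\Xi^\top\Xi/M)$ and $G=(M\mathbb I+\Xi^\top\Xi)^{-1}$. The gradient of $Y_S$ in $\Xi$ is $2\Xi G$, so $|\nabla Y_S|^2\le4\operatorname{tr}G$. Its Laplacian is
$$2M\operatorname{tr}G-2\operatorname{tr}G\,\operatorname{tr}(G\Xi^\top\Xi)-2\operatorname{tr}(G^2\Xi^\top\Xi)\ge2(M-n-1)\operatorname{tr}G .$$
The drift contributes $-2\operatorname{tr}(A\Xi G\Xi^\top)\ge-2Mh$. By the arithmetic–geometric mean inequality,
$$\mathcal GY_S-\theta|\nabla Y_S|^2\ge-2Mh+2n\operatorname{tr}G\ge-2Mh+\frac{2n^2}Me^{-Y_S/n}.$$

Define $e^{-\theta\Psi}$ as the uniform average of $e^{-\theta Y_S}$ over all $S$. Let $\langle\cdot\rangle$ denote the average with weights proportional to $e^{-\theta Y_S}$. Then
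$$\mathcal G\Psi=\big\langle\mathcal GY_S-\theta|\nabla Y_S|^2\big\rangle+\theta|\nabla\Psi|^2 .$$
Nonnegativity of relative entropy gives $\langle Y_S\rangle\le\Psi$, so Jensen's inequality proves (3.15).

There are at most $N^{n+1}$ sets, so $\Psi\le\min_SY_S+(n+1)\theta^{-1}\ln N$. For the set in the hypothesis, $\operatorname{tr}\Xi^\top\Xi\le2n\rho$, and hence $Y_S\le n\ln(1+2\rho/M)$. This proves (3.16). $\square$

**Proposition 3.6.** *Assume (3.10) and fix any $\alpha>0$. Suppose $C_0\succ0$ and $N^{-1}\sum_i|z_i(0)|^2\le K_0M$. There is $T_0=T_0(a,\Lambda,K_0)$ such that, for every fixed $T\ge T_0$, w.h.p. either $\zeta\le2T$ or*
$$\frac1{2T}\int_0^{2T}\frac{\operatorname{tr}C_t^{-1}}M\,dt>\sigma:=\frac{10^{-5}\,e^{-2a}}{\Lambda(1+a)^3}. \tag{3.17}$$

*Proof.* We work on the event that both alternatives fail, and reach a contradiction outside a set of vanishing probability.

*Step 1: $h$ is small on average.* Itô's formula and concavity give
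$$d\ln\det C\le(-2Mh+2\operatorname{tr}C^{-1})\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=8N^{-1}\operatorname{tr}C^{-1}dt .$$
Since $N>M$, the quadratic variation is bounded on our event, and $\mathcal M=o(M)$. At some time in $[T,2T]$ we have $\operatorname{tr}C^{-1}\le2\sigma M\le M$, and hence $\det C\ge1$. Also $\det C_0\le K_0^M$. For large $T_0$, it follows that
$$\int_0^Th\,dt\le2\sigma T+\tfrac12\ln K_0+o(1)\le4\sigma T. \tag{3.18}$$

*Step 2: the level descends.* The martingale part of $\ln E$ is $o(1)$ by Lemma 3.4. Moreover, $\ln(E_0/M)\le K_1$, with $K_1$ depending only on $a,\Lambda,K_0$. Eqs. (3.11) and (3.18) show that $E\le KM$ on $[0,T]$. By Eq. (3.18), the times in $[0,T]$ with $hE>M^{3/2}$ then have measure $o(1)$. Integrating Eq. (3.11),
$$0\le\ln\frac{E_T}M\le K_1+2\Lambda\int_0^T\frac DE\,dt+32\Lambda\sigma T-\frac T4+o(1).$$
For large $T_0$, this gives $\int_0^TD/E\,dt\ge T/(16\Lambda)$.

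Let $\mathcal T$ be the set of $t\le T$ with $hE\le M^{3/2}$ and $E\le32\Lambda D$. The remaining times contribute at most $T/(32\Lambda)+o(1)$ to the last integral. Therefore
$$\int_{\mathcal T}\frac DE\,dt\ge\frac T{33\Lambda}. \tag{3.19}$$

*Step 3: the cost of holding the level.* Apply Lemma 3.5 with $n=\lfloor M/(4(1+a))\rfloor$. The last term of Eq. (3.16) tends to $2a+\frac{2a}{1+2a}<2a+1$. On $\mathcal T$, Lemma 3.4 allows $\rho=2E$, so
$$e^{-\Psi/n}\ge e^{-2a-1}\frac M{5E}.$$
By continuity, $\Psi\le K_2M$ at $t_*=\sup\mathcal T$, with $K_2$ depending only on $a$ and $\Lambda$.

Let $\mathcal M'$ be the martingale part of $\Psi$. The process $\exp\big(-\theta\mathcal M'-\theta^2\int|\nabla\Psi|^2dt\big)$ is a supermartingale. Thus $\mathcal M'+\theta\int|\nabla\Psi|^2dt\ge-1$ at all times, with probability at least $1-e^{-\theta}$.

Integrate Eq. (3.15) up to $t_*$ and divide by $2M$. Using $\Psi_0\ge0$ and Eqs. (3.18) and (3.19), we find
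$$4\sigma T\ge\frac{n^2}{M^2}\cdot\frac MD\cdot\frac{e^{-2a-1}\,T}{165\Lambda}-K_2\ge13\sigma T-K_2 .$$
This is impossible once $T>K_2/(9\sigma)$. $\square$

**Remark.** In the original units, the right side of (3.17) is $\kappa_l\ell\sigma$, which involves neither $\kappa_h$ nor $\kappa_t$. For the target $q^*$, the Cramér–Rao inequality gives $\operatorname{tr}\operatorname{Cov}(q^*)^{-1}/M\le\kappa_h\Lambda\ell$. Matching this precision within a factor of two, on average over such a horizon, therefore requires
$$e^{2a}(1+a)^3\ge\frac{10^{-5}}{2\Lambda^2}\,\frac{\kappa_l}{\kappa_h}.$$
For large temperature ratios, this says $N\ge(\kappa_l/\kappa_h)^{(1/2-o(1))M}$.

The exponent is optimal. Take $f=|z|^2/2$, $a\ge1$ and $\alpha=2e^{-2a}$ in (3.1). Since $x\le e^{-2a}<\alpha$, Prop. 3.1 applies. In the original units it gives $\operatorname{tr}C^{-1}/M\to\kappa_h\le3\kappa_le^{-2a}$.

## 4. Conclusions

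We have shown that the mean-field guarantee for the CAS dynamics cannot be extended to subexponential ensembles in high dimension. For the isotropic quadratic residual started at the target, the critical size is $e^{(a_*+o(1))M}$. For smooth strongly convex $f$, under the assumptions of Prop. 3.6 and barring breakdown, the number of walkers and the low temperature cap the harmonic mean of the variances, whatever the high temperature.

Three limitations remain. The cooling law (3.5) is proved only up to $\tau_\varepsilon$, and we have not shown that isotropy persists; Cor. 3.3 and Prop. 3.6 do not need it. Prop. 3.6 does not say how many directions are narrow, and its constant is not optimized. Finally, our results concern the continuous-time dynamics with the full matrix $V$. The computations in Ref. [1] use discrete steps, a diagonal covariance and moving averages, and that scheme requires a separate analysis.
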